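# Dilations and Sharp Support Vector Bounds for Ramp Loss SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** The support vectors of hard margin SVM lie on the support hyperplanes, and their multipliers sum to $\|w\|^2$. For ramp loss SVM ($L_r$-SVM), this behaviour is known at P-stationary points with a large proximal parameter, which requires an empty strip between the hyperplanes. We determine how much of it survives at global minimizers on arbitrary data. We first prove that the multipliers have total mass between $\|w\|^2$ and $\frac72\|w\|^2$. We then show that all support vectors lie on the support hyperplanes once the penalty $C$ exceeds $1.691\ldots\|w\|^2$. Finally, the number of support vectors off the hyperplanes, integrated over $\ln C$, is at most $2+8\ln\frac32$ times the size of the smaller class. All three constants are best possible. As a consequence, on random samples such vectors form a vanishing fraction of the data, however noisy the labels are.

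**Keywords** Ramp loss SVM · global minimizer · dilation · support vectors · regularization path

## 1 Introduction

A support vector machine (SVM) [4] learns a hyperplane $\langle w,x\rangle+b=0$ from samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$. Its usual loss is the hinge loss $\ell_h(v)=\max\{v,0\}$, under which every misclassified sample is a support vector. The ramp loss [3, 7, 13] caps this cost at a level $\mu>0$:
$$\ell_\mu(v)=\min\{\max\{v,0\},\mu\}.$$
Unless a level is mentioned, we take $\mu=1$ and write $\ell_r=\ell_1$. With $A=[y_1x_1\ \cdots\ y_mx_m]^\top$, $y=(y_1,\dots,y_m)^\top$ and $C>0$, the $L_r$-SVM is
$$\min_{w,b}\ f_r(w;b):=\tfrac12\|w\|^2+CL_r(u),\qquad u=\mathbf 1-Aw-by,\quad L_r(u)=\sum_{i=1}^m\ell_\mu(u_i). \tag{1}$$
The *margin* of sample $i$ is $1-u_i$. The *support hyperplanes* are $\langle w,x\rangle+b=\pm1$.

Earlier work on support vectors follows two lines. On the statistical side, Steinwart [8, 9] proved that convex SVMs have linearly many support vectors on noisy data, and Bartlett and Tewari [1] obtained sharp fractions for a family of convex losses. Collobert et al. [3] and Wu and Liu [13] found experimentally that the ramp loss needs far fewer. Cotter et al. [2] approximated a trained SVM by another classifier with $O(\|w\|^2)$ support vectors, which does not bound the support vectors of (1) itself.

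On the optimization side, Wang, Shao and Xiu [11] introduced P-stationary points of (1), depending on a proximal parameter $\gamma$. They showed that for $\gamma C\ge2$ all support vectors of such a point lie on the support hyperplanes. By their proximal formula, this hypothesis forces $u_i\notin(0,2)$ for every $i$, so no sample may lie strictly between the hyperplanes. More recently, Zhang, Xiu and Qi [15] proved that local minimizers of the $0/1$ loss SVM [12] are local minimizers of a ramp loss SVM with suitable parameters. They still describe the sparsity of the ramp loss as an empirical fact.

This leads us to ask how much of the hard margin structure a *global* minimizer of (1) must have, when nothing is assumed about the data. Our answers are the following.

(i) The multipliers satisfy $\|w\|^2\le\|\lambda\|_1\le\frac72\|w\|^2$, and at most $\frac72\|w\|^2/C$ support vectors lie off the hyperplanes. The constant $\frac72$ is attained. We also find the best multiplier bound for each level $\mu<2$ and show that none exists for $\mu\ge2$.

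(ii) We find the exact threshold for $C/\|w\|^2$ above which the conclusion of [11] must hold.

(iii) We bound the number of support vectors off the hyperplanes along the whole regularization path, with the best constant. We also show that this number is $o(m)$ for random samples.

Section 2 introduces dilations, our main tool. Section 3 proves (i) and compares it with P-stationarity. Section 4 proves (ii) and (iii), and Section 5 concludes.

## 2 Dilations for ramp loss

This section studies a two-parameter family of competitors to a given point. For a point $(w;b)$, put
$$I=\{i:0<u_i\le\mu\},\qquad N=|I|,\qquad S=\sum_{i\in I}u_i,\qquad W=\|w\|^2/C .$$

### 2.1 An averaging identity

**Definition 1** (Dilation) Let $\mathcal K=\{(t,s):|s|\le t-1\}$. A *dilation* of $(w;b)$ is a point $(tw;\,tb+s)$ with $(t,s)\in\mathcal K$. The two *principal dilations* $(w^\pm;b^\pm)$ have $t=1+\mu/2$ and $s=\pm\mu/2$. For $\mu=1$ they are $(\frac32w;\ \frac32b\pm\frac12)$.

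A dilation changes the margin $z$ of sample $i$ into $tz+y_is$. It does not increase the loss of any sample outside $I$: margins at least $1$ remain at least $1$, and samples with $u_i>\mu$ already have the maximal loss.

Cotter et al. [2] view a ramp-shaped loss as the $0/1$ loss averaged over shifts of the offset. The next identity is in the same spirit, but it averages the ramp loss itself over just two shifts.

**Proposition 1** (Averaging identity) Let $0<\mu<2$, and let $u^\pm$ correspond to the principal dilations. Then
$$\tfrac12\big(L_r(u^+)+L_r(u^-)\big)=L_r\big(\tfrac{2+\mu}{4}\,u\big)\le L_r(u)-\tfrac{2-\mu}{4}\,S. \tag{2}$$

*Proof* With $t=1+\mu/2$ we have $u_i^\pm=tu_i-\mu/2\mp y_i\mu/2$. For either label, these two numbers are $tu_i$ and $tu_i-\mu$. The equality now follows from
$$\ell_\mu(v)+\ell_\mu(v-\mu)=\ell_{2\mu}(v)=2\ell_\mu(v/2).$$
Since $t/2<1$, replacing $u_i$ by $tu_i/2$ never increases the loss. For $i\in I$ it lowers the loss by $(1-t/2)u_i$. $\square$

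### 2.2 Test data

Our sharpness proofs use data on which only dilations can compete. Given reals $z_1,\dots,z_l$ and a positive integer $h$, the *test data* in $\mathbb R$ consist of the samples $(z_j,+1)$ and $(-z_j,-1)$ for each $j$, together with $h$ copies each of $(1,+1)$ and $(-1,-1)$. Their loss at $(w;b)=(t;b)$ is
$$L_0-G(t,b)+hP(t,b), \tag{3}$$
where $L_0=2\sum_j\ell_\mu(1-z_j)$ and
$$G(t,b)=L_0-\sum_j\big[\ell_\mu(1-tz_j-b)+\ell_\mu(1-tz_j+b)\big],$$
$$P(t,b)=\ell_\mu(1-t-b)+\ell_\mu(1-t+b).$$
Put $d=\max\{0,1+|b|-t\}$. Then $(t+d,b)\in\mathcal K$ and $P(t,b)\ge\min\{d,\mu\}$.

**Proposition 2** (Global optimality on test data) If $G(t,b)\le (t^2-1)/(2C)$ on $\mathcal K$, then $(1;0)$ is a global minimizer of (1) for all large $h$.

*Proof* Let $\Delta(t,b)=(t^2-1)/(2C)-G(t,b)$. We need $\Delta+hP\ge0$ everywhere. Since $G\le L_0$, the function $\Delta$ is bounded below, and there is $t_1$ such that $\Delta\ge0$ for $|t|\ge t_1$. For large $h$ this settles the cases $d\ge\mu$ and $|t|\ge t_1$.

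On $[-t_1,t_1+\mu]$, the function $\Delta(\cdot,b)$ has a Lipschitz constant $M$ independent of $b$. In the remaining case, therefore,
$$\Delta(t,b)+hP(t,b)\ge\Delta(t+d,b)+(h-M)d\ge0$$
when $h\ge M$. $\square$

Since $G$ is even in $b$, it suffices to check $0\le b\le t-1$. For $\mu=1$ and $z_j\in[0,1]$, the relation $\ell_r(1-v)=1-\ell_r(v)$ gives
$$G=\sum_j(g_{z_j}-2z_j),\qquad g_z:=\ell_r(tz+b)+\ell_r(tz-b),$$
and
$$g_z\le\min\{2tz,\ 1+tz-b,\ 2\}\ \text{ if } 0\le b\le tz,\qquad g_z=\min\{1,\ tz+b\}\ \text{ if } b\ge tz. \tag{4}$$

## 3 Multiplier bounds at global minimizers

In this section we turn (2) into a necessary condition for global optimality. Following [3, 11], we call $(w;b)$ a *KKT point* with multiplier $\lambda\in\mathbb R^m$ if
$$w+A^\top\lambda=0,\qquad\langle y,\lambda\rangle=0,\qquad \lambda_i\begin{cases}=-C,&0<u_i<\mu,\\ \in[-C,0],&u_i\in\{0,\mu\},\\ =0,&\text{otherwise.}\end{cases} \tag{5}$$
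The *support vectors* are the $x_i$ with $\lambda_i\neq0$. Those off the support hyperplane of their class have indices in $I$, so there are at most $N$ of them. There are exactly $N$ when no $u_i$ equals $\mu$.

For $T\subseteq\{1,\dots,m\}$, let
$$F_T(w;b)=\tfrac12\|w\|^2+C\sum_{i\notin T}\ell_h(u_i)+C\mu|T| .$$
Then $f_r=\min_TF_T$. Each $F_T$ is a hinge loss SVM objective and attains its minimum, so (1) has a global minimizer. A local minimizer of $f_r$ minimizes the convex function $F_T$ with $T=\{i:u_i\ge\mu\}$, and hence is a KKT point.

At a KKT point, (5) gives $\|w\|^2=-\lambda^\top(\mathbf 1-u-by)$, that is,
$$\|w\|^2=\sum_i|\lambda_i|(1-u_i),\qquad\text{or}\qquad\|\lambda\|_1=\|w\|^2+\sum_i|\lambda_i|u_i. \tag{6}$$
It follows that
$$\|w\|^2\le\|\lambda\|_1\le\|w\|^2+CS. \tag{7}$$
For $\mu=1$, all terms in the first sum of (6) are nonnegative, and those with $i\in I$ equal $C(1-u_i)$. Hence
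$$\sum_{i\in I}(1-u_i)\le W,\qquad N\le W+S. \tag{8}$$

**Definition 2** (Dilation-stable point) A KKT point is *dilation-stable* if neither principal dilation has a smaller value of $f_r$.

Every global minimizer is dilation-stable.

**Theorem 1** (Sharp multiplier bound) At a dilation-stable point, every multiplier satisfies
$$\|w\|^2\le\|\lambda\|_1\le\tfrac72\|w\|^2 .$$
Moreover, $S\le\frac52W$ and $N\le\frac72W$. There are data and a global minimizer with $w\ne0$ for which all three upper bounds are equalities.

*Proof* Averaging the two inequalities $f_r(w;b)\le f_r(w^\pm;b^\pm)$ and using (2) gives $0\le\frac58\|w\|^2-\frac14CS$. Thus $S\le\frac52W$, and (7) and (8) give the other bounds.

For equality, take the test data with eleven $z_j$ equal to $\frac2{11}$ and three equal to $\frac23$, and let $C=\frac18$. Since $2\sum_jz_j=8$, Proposition 2 requires $\sum_jg_{z_j}\le4+4t^2$ for $0\le b\le t-1$. We use (4).

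- If $b\le 2t/11$, the sum is at most $8t\le4+4t^2$.
- If $2t/11\le b\le2t/3$, it is at most $4t+8b+3\le12t-5=4+4t^2-(2t-3)^2$.
- If $b\ge2t/3$, then $t\ge3$ and the sum is at most $14$.

So $(1;0)$ is a global minimizer for large $h$. There $W=8$, $N=28$ and $S=20$, and (6) gives $\|\lambda\|_1=\frac72$. $\square$

By (6), the theorem says that the mean margin of the support vectors, weighted by $|\lambda_i|$, is at least $\frac27$. One can reach such a point without solving (1) globally, by adding two function evaluations to each step of the concave-convex procedure [3, 14].

**Proposition 3** (Computing a dilation-stable point) From any starting point, repeat the following step. Put $T=\{i:u_i\ge1\}$, compute a minimizer $(\hat w;\hat b)$ of $F_T$, and move to whichever of this point and its two principal dilations has the least $f_r$. Stop if this value equals $\min F_T$. The procedure stops after finitely many steps. The last $(\hat w;\hat b)$ is dilation-stable and is no worse than the starting point.

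*Proof* In each step,
$$f_r(\text{new})\le f_r(\hat w;\hat b)\le\min F_T\le f_r(\text{old}).$$
If the procedure continues, the next value of $\min F_T$ is strictly smaller, so no set $T$ repeats.

At the last step, the first two inequalities are equalities. The first says that neither principal dilation improves on $(\hat w;\hat b)$. The second forces $\hat u_i\ge1$ on $T$ and $\hat u_i\le1$ off $T$. Hence the hinge loss multipliers, extended by zero on $T$, satisfy (5). $\square$

The level $\mu$ is treated in [11] as making no essential difference. For our question it matters.

**Theorem 2** (General level) For $0<\mu<2$, every dilation-stable point satisfies
$$\|\lambda\|_1\le\kappa_\mu\|w\|^2,\qquad\kappa_\mu=\frac{4+2\mu+\mu^2}{4-2\mu}.$$
For suitable data, equality holds at a global minimizer with $w\ne0$. For $\mu\ge2$, the ratio $\|\lambda\|_1/\|w\|^2$ at global minimizers is unbounded.

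*Proof* Let $\mu<2$ and $t_0=1+\mu/2$. By (2), $\frac{2-\mu}4CS\le\frac12(t_0^2-1)\|w\|^2$. This is $CS\le(\kappa_\mu-1)\|w\|^2$, and (7) gives the bound.

For equality, put
$$a=\frac{2\mu(4+\mu)}{8+4\mu-\mu^2},\qquad z=1-a,\qquad \frac1C=W=\frac{8(2-\mu)}{8+4\mu-\mu^2}.$$
Direct substitution gives
$$0<a<\mu,\qquad 2z\le W,\qquad 1+z=Wt_0,\qquad a(2-t_0)=\tfrac W2(t_0^2-1).$$
Take the test data with the single number $z$. For $0\le b\le t-1$, the inequality $\ell_\mu(v)\ge\min\{v,\mu\}$ gives
$$G(t,b)\le\max\{2z(t-1),\ \ 2a-2t_0+(1+z)t,\ \ 2a-2\mu\}.$$
The first entry is at most $W(t-1)\le\frac W2(t^2-1)$. The second is the tangent at $t_0$ to the convex function $\frac W2(t^2-1)$. The third is negative. By Proposition 2, $(1;0)$ is a global minimizer for large $h$, and (6) gives $\|\lambda\|_1=1+2a/W=\kappa_\mu$.

For $\mu\ge2$, take the single number $z=0$. Subadditivity of $\ell_\mu$ gives $G\le2-\ell_\mu(2)=0$. So Proposition 2 applies for every $C$, and $\|\lambda\|_1=1+2C$ at $(1;0)$. $\square$

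We close the section by comparing Theorem 1 with P-stationarity, which replaces the last condition of (5) by $u\in\operatorname{prox}_{\gamma CL_r}(u-\gamma\lambda)$. We use the explicit proximal formulas in [11, Propositions 1 and 2].

First, P-stationarity alone gives no constant. Take the two samples $(z,+1)$ and $(-z,-1)$ with $0<z<1$, and let $C=1/(2z)$. Then $(1;0)$ is P-stationary for $\gamma C\le2z$, and $\|\lambda\|_1/\|w\|^2=1/z$.

Second, a global minimizer need not be P-stationary. The test data with $z=0$ and $C=1$ satisfy $G\le t-1\le(t^2-1)/2$ on $\mathcal K$. Thus $(1;0)$ is a global minimizer for large $h$, and it has some $u_i=1$. The proximal operator never takes the value $1$. Since $[A\ y]$ has full column rank here, Theorem 1 in the arXiv version of [11] needs a further hypothesis. We do not use that theorem.

## 4 Support vectors off the support hyperplanes

In this section we bound $N$ at global minimizers. We first recall the known cases.

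**i) Hard margin SVM [4].** No support vector lies off the hyperplanes.

**ii) Hinge loss SVM [4].** For every $C$, each sample with nonpositive margin is a support vector off the hyperplane of its class.

**iii) Ramp loss SVM [11].** No support vector lies off the hyperplanes at a P-stationary point with $\gamma C\ge2$.

### 4.1 The exact threshold

Let $\zeta=0.2955\ldots$ be the real root of $\zeta^3+\zeta^2+3\zeta=1$. Equivalently,
$$\zeta\Big(1+\frac4{(1+\zeta)^2}\Big)=1. \tag{9}$$

**Theorem 3** (Hard margin threshold) If a global minimizer satisfies
$$C>\frac{\|w\|^2}{2\zeta}=1.691\ldots\|w\|^2,$$
then $N=0$, so all its support vectors lie on the support hyperplanes. The conclusion can fail when $C=\|w\|^2/(2\zeta)$.

*Proof* Suppose that $W<2\zeta<0.6$ and $I\ne\emptyset$. By Theorem 1, $N\le2$.

Assume first that all samples in $I$ have the same label $\sigma$. For small $\varepsilon>0$, the dilation $(t,s)=(1+\varepsilon,\sigma\varepsilon)$ lowers the loss by at least $\varepsilon$. Optimality gives $\varepsilon\le\frac W2(2\varepsilon+\varepsilon^2)$. Hence $W\ge1$, a contradiction.

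So $I$ consists of two samples, say $1$ and $2$, with margins $z_1\ge z_2$. Let $z$ be their mean. By (8), $2z\le W$. By Theorem 1, $2-2z=S\le\frac52W<\frac32$. Hence $\frac14<z<\zeta$.

The dilation with $t=2/(1+z_1)$ and $s=y_1(t-1)$ gives sample $1$ the margin $1$. The joint loss of the two samples therefore falls from $2-2z$ to at most $1$. By optimality,
$$1-2z\le\tfrac W2(t^2-1)<\zeta\Big(\frac4{(1+z)^2}-1\Big).$$
Thus $\chi(z)>0$, where $\chi(v)=\zeta\big(4(1+v)^{-2}-1\big)+2v-1$. But $\chi(\zeta)=0$ by (9), and $\chi'(v)=2-8\zeta(1+v)^{-3}>0$ for $v\ge\frac14$. This is a contradiction.

For sharpness, take the test data with the single number $\zeta$, and let $C=1/(2\zeta)$. Proposition 2 requires $g_\zeta\le\zeta(1+t^2)$. By (4), either $g_\zeta\le2t\zeta$, which suffices, or
$$g_\zeta\le\min\{1,\ (1+\zeta)t-1\}.$$
Let $t_0=2/(1+\zeta)$. For $t\ge t_0$, (9) gives $\zeta(1+t^2)\ge1$. For $t\le t_0$, the function $\zeta(1+t^2)-(1+\zeta)t+1$ has derivative at most $3\zeta-1<0$ and vanishes at $t_0$, so it is nonnegative. Hence $(1;0)$ is a global minimizer for large $h$, with two support vectors off the hyperplanes. $\square$

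Above this threshold, the minimizer also globally solves the $0/1$ loss SVM [12] with the same $C$. Indeed, that objective dominates $f_r$ and equals $f_r$ wherever $N=0$.

### 4.2 The regularization path

Let $N(C)$ be the largest value of $N$ among the global minimizers with penalty $C$. This function is semialgebraic and integer valued, hence piecewise constant. Let $m_0$ be the size of the smaller class. Let $e_0$ be the least number of samples with nonpositive margin, over all $(w;b)$.

**Theorem 4** (Sharp bound along the path) For every data set,
$$\int_0^\infty N(C)\,\frac{dC}{C}\le\Big(2+8\ln\frac32\Big)(m_0-e_0). \tag{10}$$
The constant $2+8\ln\frac32=5.243\ldots$ cannot be lowered, even for separable data in the plane.

*Proof of the inequality* Let $\Phi(C)=\min\{\|w\|^2/(2C)+L_r(u)\}$. This function is nonincreasing in $C$ and concave in $1/C$, hence locally Lipschitz.

As $C\to\infty$, we have $\Phi(C)\to\inf L_r=e_0$. As $C\to0$, we have $\Phi(C)\to m_0$. To see the latter, note that $m_0$ is the least loss with $w=0$, that minimizers satisfy $\|w\|^2\le2Cm_0$, and that the loss is Lipschitz in $w$ uniformly in $b$.

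Fix a global minimizer at $C$. The function $C'\mapsto\|w\|^2/(2C')+L_r(u)$ dominates $\Phi$ and touches it at $C$. Hence $W=-2C\Phi'(C)$ wherever $\Phi$ is differentiable.

Next, evaluate the principal dilations at the penalty $\frac94C$. Their quadratic term is again $\|w\|^2/(2C)$, so (2) gives $\Phi(\frac94C)\le\Phi(C)-S/4$. By (8), for almost every $C$,
$$N(C)\le-2C\Phi'(C)+4\big[\Phi(C)-\Phi(\tfrac94C)\big].$$
Against $dC/C$, the first term integrates to $2(m_0-e_0)$. For the second,
$$\int_\varepsilon^R\big[\Phi(C)-\Phi(\tfrac94C)\big]\frac{dC}C=\Big(\int_\varepsilon^{9\varepsilon/4}-\int_R^{9R/4}\Big)\Phi(C)\frac{dC}C .$$
This tends to $(m_0-e_0)\ln\frac94$ as $\varepsilon\to0$ and $R\to\infty$, which proves (10).

*Proof of sharpness* We first construct test data on which $G$ grows only logarithmically. We then make the path reuse these data at many scales. Put $\omega=7/(9\ln\frac32)=1.918\ldots$.

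**Step 1: a logarithmic bound.** We claim that $\Sigma:=g_{1/9}+g_{1/3}$ satisfies
$$\Sigma-\tfrac89\le\omega\ln t\qquad(0\le b\le t-1). \tag{11}$$
By (4):

- If $b\le t/9$, then $\Sigma\le\min\{8t/9,\ 2+2t/9\}$.
- If $t/9\le b\le t/3$, then $\Sigma\le\min\{16t/9-1,\ 1+4t/9\}$.
- If $b\ge t/3$, then $t\ge\frac32$ and $\Sigma\le\min\{2,\ 10t/9\}$.

Also $\Sigma\le4$. In all cases, $\Sigma$ is at most the continuous function
$$\psi(t)=\begin{cases}(14t-6)/9,&1\le t\le3/2,\\ 10t/9,&3/2\le t\le9/5,\\ 1+5t/9,&9/5\le t\le27/5,\\ 4,&t\ge27/5.\end{cases}$$
At $t=1,\frac32,\frac95,\frac{27}5$, the values of $\psi-\frac89$ are $0,\frac79,\frac{10}9,\frac{28}9$. The first two equal $\omega\ln t$. The last two are smaller, because $(9/5)^7>(3/2)^{10}$ and $27/5>(3/2)^4$. Since $\ln t$ is concave and increasing, (11) follows.

**Step 2: the test data.** Fix $0<\eta\le\frac18$ and a large integer $p$. Let the list $(z_j)$ contain $p$ copies of $\frac19$, $p$ copies of $\frac13$, and $p'=\lfloor(\omega-\frac89)p/2\rfloor\le p$ copies of $1-\frac1p$. It produces $N_p=4p+2p'$ samples, whose margins at $(1;0)$ lie in $(0,1)$. Note that $L_0\le N_p$ and $N_p/p\to\omega+\frac{28}9$.

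Let $0\le b\le t-1$. If $t\le1+\eta$, then $b\le t/9$, and (4) gives
$$G\le2(t-1)\sum_jz_j\le\omega p(t-1)\le(1+\eta)\omega p\ln t.$$
If $t\ge1+\eta$, each of the last $p'$ entries contributes at most $2/p$ to $G$, so (11) gives $G\le\omega p\ln t+2$. Hence, for large $p$,
$$G(t,b)\le(1+\eta)\,\omega p\ln t\quad\text{on }\mathcal K. \tag{12}$$
Also, $G$ is nondecreasing in $t$, because all $z_j$ are positive.

**Step 3: planar data.** Put
$$V=(1+2\eta)\omega p,\qquad q=1+2/V,\qquad a_j=\sqrt{q^j-1}.$$
Fix integers $h_0>N_p+2V+4$ and $K\ge1$. Place the test data, with $h=K+h_0$, on the first axis of $\mathbb R^2$. Add $K$ positive samples $Q(-a_j,1)$, $j=1,\dots,K$, where $Q$ is large. The data are separated by $w=(1,a_K+1)$ and $b=0$. Thus $e_0=0$ and $m_0=K+h_0+N_p/2$.

Fix $C\in[1/V,\,q^K/V]$ and define
$$E(v)=\min_{j\in\mathbb Z}\big\{q^je^{2v}/(2C)-j\big\}.$$
The sequence in braces is convex in $j$. Comparing neighbours shows that $j$ attains the minimum exactly when $q^je^{2v}/C\in[V,V+2]$. So $E$ is continuous and piecewise smooth, with $V\le E'\le V+2$. By the choice of $C$, the minimum at $v=0$ is attained at some $k\in\{1,\dots,K\}$, and $E(0)\le V/2$.

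Evaluating the objective at $w=(1,a_k+1/Q)$ and $b=0$ gives
$$\limsup_{Q\to\infty}\Phi(C)\le\Phi^*:=L_0+K+E(0)<h .$$

**Step 4: the global minimizers.** Write $w=(t,\theta)$, and take any global minimizers along a sequence $Q\to\infty$. Their norms $\|w\|$ are bounded. They eventually satisfy $P(t,b)<1$, hence $|b|<t$, so their offsets are bounded too.

Let $(t,\theta,b)$ be a limit point. Then $hP(t,b)\le\Phi^*<h$. Since $P\ge\min\{d,1\}$ and $P\ge\ell_r(2-2t)$, we obtain $P\ge d$ and $t>\frac12$.

Let $j$ be the number of indices $i\in\{1,\dots,K\}$ with $\theta\ge a_it$. Then $t^2+\theta^2\ge q^jt^2$. The other $K-j$ added samples have margins tending to $-\infty$. By (3),
$$\Phi^*\ge E(\ln t)+K+L_0-G(t,b)+hd .$$
Put $t'=t+d=\max\{t,1+|b|\}$. Since $\ln(t'/t)\le2d$, the bounds on $E'$ give
$$E(\ln t)\ge E(0)+V\ln t'-2(V+2)d.$$
By (12), $G(t,b)\le G(t',b)\le(1+\eta)\omega p\ln t'$. Combining these three estimates,
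$$0\ge\eta\,\omega p\ln t'+(h-2V-4)\,d .$$
Hence $t'=1$ and $d=0$, that is, $(t,b)=(1,0)$. Consequently, for all large $Q$, every global minimizer at this $C$ has $N\ge N_p$.

By Fatou's lemma,
$$\liminf_{Q\to\infty}\frac1{m_0-e_0}\int_0^\infty N(C)\frac{dC}C\ \ge\ \frac{N_p\,K\ln(1+2/V)}{K+h_0+N_p/2}.$$
Let $K\to\infty$, then $p\to\infty$, then $\eta\to0$. The right side tends to $2(\omega+\frac{28}9)/\omega=2+8\ln\frac32$. $\square$

Since $m_0\le m/2$, the values of $\ln C$ with $N(C)\ge\varepsilon m$ have total length less than $2.63/\varepsilon$, for any data in any dimension. For the hinge loss, by ii), the corresponding integral is infinite whenever $e_0>0$.

### 4.3 Random samples

Every KKT point has $w$ in the span of the data, so the bounds above also hold in a Hilbert space. In particular, they cover kernel SVMs.

**Theorem 5** (Vanishing fraction) Let the samples be independent and identically distributed in $\mathcal H\times\{-1,1\}$, where $\mathcal H$ is a separable Hilbert space. Let $mC_m\to\infty$, and assume one of the following:

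(a) $\mathcal H=\mathbb R^n$;

(b) $\|x\|\le R$ almost surely, and $\bar C:=\sup_mC_m<\infty$.

Then $N(C_m)/m\to0$ almost surely. In case (a), the multipliers of the global minimizers can be chosen so that the total number of support vectors is $o(m)$ almost surely.

*Proof* Write $\Phi_m$ for $\Phi$ on the first $m$ samples. Evaluating a global minimizer for $C$ at the penalty $2C$ gives $W\le4[\Phi_m(C)-\Phi_m(2C)]$. We show that, almost surely,
$$\Phi_m(C_m)/m\to\mathcal R:=\inf_{w,b}\mathbb E\,\ell_r\big(1-y(\langle w,x\rangle+b)\big). \tag{13}$$
The sequence $2C_m$ satisfies the same hypotheses. So (13) gives $W=o(m)$, and Theorem 1 gives $N=o(m)$.

The upper bound in (13) follows from the strong law at each fixed $(w;b)$, since $mC_m\to\infty$.

For the lower bound in case (a), write $\ell_r(1-z)=\int_0^1\mathbf 1\{z\le v\}\,dv$. The events in the integrand are half-spaces in the variable $(yx,y)$. Their empirical probabilities converge uniformly almost surely [10], and hence so does the mean loss.

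In case (b), minimizers satisfy $\|w\|\le\rho:=\sqrt{\bar Cm}$. We may clip $b$ to $|b|\le\rho R+1$ without changing any loss. Fix $\varepsilon>0$ and a finite-rank orthogonal projection $\Pi$ with $\mathbb E\|x-\Pi x\|^2\le\varepsilon^2/\bar C$. On the ball of radius $R$, the functions $\langle w,\Pi x\rangle+b$ have a uniform $\varepsilon$-net of size polynomial in $m$.

For a fixed member $g$ of the net, consider the losses
$$\ell_r\big(1-yg(x)-y\langle w,x-\Pi x\rangle\big),\qquad\|w\|\le\rho .$$
Let $Z_g$ be the supremum over this class of the true mean minus the empirical mean. Symmetrization and contraction [6, Chapter 26] give
$$\mathbb EZ_g\le2\rho\sqrt{\mathbb E\|x-\Pi x\|^2/m}\le2\varepsilon .$$
Changing one sample changes $Z_g$ by at most $1/m$, so McDiarmid's inequality [5] gives $\mathbb P(Z_g>3\varepsilon)\le e^{-2m\varepsilon^2}$. A union bound over the net and the Borel–Cantelli lemma show that eventually $\Phi_m(C_m)/m\ge\mathcal R-5\varepsilon$. This proves (13).

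Finally, in case (a) the multipliers in (5) form a box cut by $n+1$ linear equations. At a vertex of this polytope, at most $n+1$ coordinates lie in $(-C,0)$. By Theorem 1, at most $\frac72W$ coordinates equal $-C$. This multiplier has at most $n+1+\frac72W=o(m)$ nonzero entries. $\square$

## 5 Conclusions

By comparing a point with its dilations, we have shown that global minimizers of $L_r$-SVM satisfy the hard margin identity $\|\lambda\|_1=\|w\|^2$ up to the sharp factor $\frac72$. The same comparison gave the exact threshold above which all support vectors lie on the support hyperplanes, and the best constant in the bound on the exceptions along the regularization path.

Two questions remain. In infinite dimension, our bounds do not control the number of support vectors *on* the hyperplanes. Also, we have not bounded the number of steps in Proposition 3 by a polynomial. It would be useful to know for which data such bounds hold.
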